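\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Exactly Balanced Economic Dispatch with Kron's Losses and No Local Communication Layer: A Sharp Osgood Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially distributed economic dispatch with Kron's transmission losses uses two networks: a global layer for the generated powers and a connected local layer for cost information. We determine how much of the local layer is needed when supply must equal demand plus losses at every instant. The generators have private strongly convex costs, public network data, a common clock and initialized finite-dimensional memory. They set their ramp rates by laws with a concave modulus of continuity $\omega$. We assume incremental losses below one, a strongly convex Lagrangian and known bounds on the cost derivatives. The optimum can then be approached from a balanced interior point if and only if every generator is heard by at least one other, or $\int dr/\omega(r)$ converges at zero. In the second case, which includes H\"older laws, the local layer can be deleted. We construct continuous laws with unique solutions that reach the exact optimum in a fixed time of order $\int_0^R dr/\omega(r)$, where $R$ is the largest generation range. A lower bound matches this time up to a factor independent of $\omega$. For quadratic costs and a small imbalance tolerance $\varepsilon$, the best settling time without a local layer has order $\int_\varepsilon^R dr/\omega(r)$.
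\end{abstract}

\section{Introduction}
\subsection{Motivation and Literature Survey}
An algorithm for the economic dispatch problem (EDP) that drives generators in real time should keep the network balanced while it is still searching. For lossless networks this is achieved by Laplacian flows \cite{cherukuri}, and fixed-time algorithms are given in \cite{chen,baranwal}. Feasibility at all times under more general separable constraints is studied in \cite{mestres,wu}, and separable losses are treated in \cite{lee}. All these methods send cost-dependent variables over a connected graph.

Kron's loss formula couples all pairs of generators. Tripathi, Jain and Behera \cite{tripathi} therefore proposed a two-layered architecture. A global layer makes the generated powers public, and a connected local layer carries incremental costs and auxiliary variables. Their algorithm is balanced at all times, and their estimate of its settling time diverges as the algebraic connectivity of the local layer tends to zero. They ask whether the global layer can be avoided. Their architecture also raises the opposite question: once the powers are public, how much of the local layer is needed?

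A generator could announce its cost by moving its output. Signaling through actions is an old theme in decentralized control \cite{witsenhausen,ranade}, and frequency-based dispatch uses the power mismatch as a common signal \cite{dorfler,liu}. Exact balance appears to close this channel. Every movement must be cancelled as it happens by other generators, and these seem to need the message before it is sent. We show that this objection is valid precisely when the laws satisfy Osgood's uniqueness condition \cite{osgood}. The fractional powers that \cite{tripathi} uses for fast convergence violate the condition, and they can replace the whole local layer.

Several ingredients are known. Finite-time stable systems lose uniqueness in reversed time \cite{bhat}, a feature exploited in Zak's terminal dynamics \cite{zak}. The Osgood integral also appears in recent limits on finite-time arrival at an equilibrium \cite{abdelaal,kuang}. Our obstruction is different, since it concerns information and excludes even asymptotic convergence. It is closer in spirit to the impossibility theorem for uncoupled game dynamics \cite{hart}. We borrow the simulation of iterations by clocked differential equations from \cite{branicky}, the compression of infinitely many steps into finite time from \cite{moore}, and an averaged saddle-point iteration from \cite{nedic}. We know of no earlier dispatch algorithm with continuous ramp-rate laws that is exactly balanced and reaches the optimum when only the powers are shared.

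\subsection{Contributions}
We consider time-varying laws with initialized memory and modulus of continuity $\omega$, under Assumptions~\ref{as:net} and~\ref{as:cost} below.
\begin{enumerate}
\item[i)] If one generator is heard by nobody, the settling time under a small imbalance tolerance $\varepsilon\ge0$ is at least a constant times $\int_\varepsilon^R dr/\omega(r)$ (Theorem~\ref{th:lower}). If $\varepsilon=0$ and the integral diverges, the powers do not depend on that generator's cost at all.
\item[ii)] If $\int_0^R dr/\omega(r)<\infty$, the bound for $\varepsilon=0$ is attained up to a constant with an \emph{empty} local layer (Theorem~\ref{th:main}). The algorithm handles nonquadratic costs, respects the capacity limits and does not approximate Kron's formula.
\item[iii)] For every $\omega$, one listener per generator suffices for exact balance and asymptotic optimality (Theorem~\ref{th:listen}). In particular, a perfect matching can serve as the local layer for Lipschitz laws.
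\item[iv)] For quadratic costs and every $\omega$, the lower bound is also attained up to a constant for small $\varepsilon>0$ (Theorem~\ref{th:eps}).
\end{enumerate}
The algorithm of \cite{tripathi} is time-invariant and has one auxiliary state per generator. Our constructions use more: a common clock, all the loss coefficients, and $O(N)$ initialized states per generator. Proposition~\ref{pr:init} shows that, without a local layer, balance cannot hold for arbitrary memory contents.

\subsection{Paper Structure}
Section~\ref{sec:model} sets up the model and recalls two facts about scalar differential equations. Section~\ref{sec:main} proves the lower bound and gives the matching constructions. Section~\ref{sec:ex} contains an example, and Section~\ref{sec:con} discusses limitations.

\paragraph*{Notations}
The maximum norm is $|\cdot|$, and $\|\cdot\|_1,\|\cdot\|_2$ are the usual norms. The positive and negative parts of a vector $d$ are $d_+,d_-\ge0$. The projection onto a box $X$ is $\Pi_X$, and $\sat_r$ clips each coordinate to $[-r,r]$. We write $\sig^\mu(y)=|y|^\mu\sign(y)$.

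A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. A map $f$ has modulus $\omega$ if $|f(x)-f(\tilde x)|\le\omega(|x-\tilde x|)$ for all $x,\tilde x$. We put
\[
\Omega(r)=\int_0^r\frac{d\rho}{\omega(\rho)} .
\]
Osgood's condition is that $\Omega(r)=\infty$ for $r>0$.

\section{Loss Model, Problem Description, and Preliminary Results}\label{sec:model}
\subsection{Transmission Losses}
There are $N\ge2$ generators, with outputs $P\in X=\prod_i[\underline P_i,\overline P_i]$, where $0\le\underline P_i<\overline P_i$. Let $R=\max_i(\overline P_i-\underline P_i)$. Kron's formula is
\[
P_L(P)=P^T\mathcal BP+\sum_i\mathcal B_{i0}P_i+\mathcal B_{00},
\]
where $\mathcal B$ is symmetric with least eigenvalue $b_1$. For a constant demand $D$, define
\[
g(P)=\sum_iP_i-P_L(P)-D,\qquad w(P)=\nabla g(\Pi_XP).
\]
On $X$ we have $w_i=1-\partial P_L/\partial P_i$. A point $P\in X$ is \emph{balanced} if $g(P)=0$. We call $N$, $X$, $D$ and the loss coefficients the \emph{network data}.

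\subsection{Problem Formulation}
For a cost profile $(C_1,\dots,C_N)$, the EDP is
\begin{equation}\label{eq:edp}
\min\ C(P)=\sum_iC_i(P_i)\quad\text{subject to}\quad P\in X,\ \ g(P)=0 .
\end{equation}
The global layer shows $P(t)$ to every generator. The local layer is a directed graph without self-loops, in which generator $i$ hears the set $\mathcal N_i$. If $i\in\mathcal N_j$, then $j$ is a \emph{listener} of $i$. A generator with no listener is \emph{unheard}.

Fix a balanced point $P^0$ at distance $\eta>0$ from the boundary of $X$. Generator $i$ has state $x_i=(P_i,z_i)$, where $z_i$ is a finite vector of registers. An \emph{algorithm} is a system
\begin{equation}\label{eq:alg}
\dot x_i=F_i\big(t,P,(z_j,C_j)_{j\in\mathcal N_i\cup\{i\}}\big),\qquad P(0)=P^0,\quad z_i(0)=0 .
\end{equation}
Everything except the costs is \emph{public} and may be used to design the laws. This includes $P^0$, which is visible on the global layer.

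The algorithm is \emph{$\omega$-regular} if, for each cost profile, the right side of \eqref{eq:alg} is continuous in $(t,x)$ and has modulus $\omega$ in $x$. A modulus grows at most linearly, so solutions then exist for all $t\ge0$. We use the following terms, each required for every profile in the class considered and every solution.
\begin{itemize}
\item The algorithm is \emph{$\varepsilon$-balanced} if $P(t)\in X$ and $|g(P(t))|\le\varepsilon$ for all $t$. It is \emph{exactly balanced} if $\varepsilon=0$.
\item It \emph{converges} if $P(t)$ tends to the solution $P^*$ of \eqref{eq:edp}.
\item It \emph{settles by time $T$} if $P(t)=P^*$ for all $t\ge T$.
\end{itemize}

\subsection{Some Preliminary Results}
By concavity, $\omega$ is subadditive and $\omega(r)/r$ is nonincreasing. Hence, for $r>0$ and $\rho\ge0$,
\begin{equation}\label{eq:conc}
\omega(r)\min\{1,\rho/r\}\le\omega(\rho),\qquad r/\omega(r)\le\Omega(r).
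\end{equation}
The first inequality shows that a bounded Lipschitz map has modulus $\omega$ after multiplication by a small enough positive constant. Define, coordinatewise,
\[
\omega_r(y)=\sign(y)\,\omega(\min\{|y|,r\}).
\]
This function is nondecreasing, is bounded by $\omega(r)$, and has modulus $2\omega$.

\begin{lemma}[Bihari \cite{bihari}]\label{le:bihari}
Let $\psi\ge0$ be continuous, with $\psi(t)\le a+A\int_0^t\omega(\psi(\tau))\,d\tau$ for all $t\ge0$, where $a\ge0$ and $A>0$. Whenever $\psi(t)>a$, we have $\int_a^{\psi(t)}dr/\omega(r)\le At$.
\end{lemma}
\begin{proof}
For $a_1>a$, the function $u(t)=a_1+A\int_0^t\omega(\psi)$ satisfies $u\ge\psi$ and $\dot u\le A\omega(u)$. Divide by $\omega(u)$, integrate, and let $a_1\downarrow a$.
\end{proof}

\begin{lemma}\label{le:flow}
Let $\Omega(r)<\infty$ and $|v|\le r$. The scalar problem $dy/d\theta=-\omega_r(y)$, $y(0)=v$, has the unique forward solution
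\[
\Phi_\theta(v)=\sign(v)\,\Omega^{-1}\big((\Omega(|v|)-\theta)_+\big).
\]
It is $1$-Lipschitz in $v$ and vanishes for $\theta\ge\Omega(r)$.
\end{lemma}
\begin{proof}
Differentiation verifies the formula. Since $\omega_r$ is nondecreasing, the distance between two solutions cannot increase.
\end{proof}

\section{Main Results}\label{sec:main}
Our algorithms are built from stages. A \emph{stage of length $\ell$} is a continuous law $x'=f(\theta,x)$ for $0\le\theta\le\ell$, where the prime denotes $d/d\theta$. Variables that a stage does not mention stay constant. The stage is executed on a time interval $[t_0,t_0+2\ell]$ as
\begin{equation}\label{eq:clock}
\dot x=\dot\theta(t)f(\theta(t),x),\qquad\theta(t)=\ell\sin^2\frac{\pi(t-t_0)}{4\ell}.
\end{equation}
Here $0\le\dot\theta\le1$, and $\dot\theta$ vanishes exactly at the two endpoints. Consecutive stages therefore join continuously, and moduli and uniqueness of solutions are preserved. Also, if $F$ is $K\omega$-regular, then $F(t/K,x)/K$ is $\omega$-regular and runs $K$ times more slowly.

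The central device is a \emph{pulse}, by which generator $i$ displays a register $V$ while another generator $j$ keeps the balance. It consists of two stages of length $\Omega(r)$:
\begin{align}
\text{raise:}\quad P_i'&=\omega_r\big(\Phi_{\Omega(r)-\theta}(\sat_rV)\big), & P_j'&=-\frac{w_i(P)}{w_j(P)}\,\omega_r(P_i-P_i^0),\label{eq:raise}\\
\text{lower:}\quad P_i'&=-\omega_r(P_i-P_i^0), & P_j'&=\frac{w_i(P)}{w_j(P)}\,\omega_r(P_i-P_i^0).\label{eq:lower}
\end{align}

\begin{remark}
Generator $j$ never uses $V$. For every $V$, the displacement $y=P_i-P_i^0$ in \eqref{eq:raise} solves the same public equation $y'=\omega_r(y)$, so $j$ can infer the sender's ramp rate from its output. This equation has many solutions starting at zero, and the message selects one of them. The closed loop, which contains $V$, has only one solution.
\end{remark}

The following assumptions hold throughout.

\begin{assumption}[Network]\label{as:net}
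The least and greatest values $w_-,w_+$ of the functions $w_i$ on $X$ are positive, and the interior of $X$ contains a balanced point. We write $\kappa=w_+/w_-$.
\end{assumption}

\begin{assumption}[Cost functions]\label{as:cost}
There are public constants $0<\sigma\le\bar\sigma$ and $\Lambda$ such that
\[
m:=\sigma+2\Lambda\min\{b_1,0\}>0,\qquad\Lambda w_-\ge(\kappa+2)\sigma R .
\]
A profile is \emph{admissible} if each $C_i$ is twice continuously differentiable on $[\underline P_i,\overline P_i]$, with $\sigma\le\nabla^2C_i\le\bar\sigma$ and $0\le\nabla C_i\le\Lambda w_-$.
\end{assumption}

\begin{remark}
The condition $m>0$ makes the Lagrangian strongly convex at all prices in $[0,\Lambda]$. It is automatic when $\mathcal B$ is positive semidefinite. The second condition is used only in the negative results, to ensure that the admissible profiles do not all have the same optimum.
\end{remark}

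We need four lemmas. The first provides an iteration that solves \eqref{eq:edp}. Let $\mathcal Y=X\times[0,\Lambda]\times X$, $\gamma_k=1/k$ and $\Gamma_k=\gamma_1+\dots+\gamma_k$. For $y=(\xi,\lambda,p)\in\mathcal Y$ and $v\in\mathbb R^N$, set
\[
G_k(y,v)=\Pi_{\mathcal Y}\Big(\xi-\gamma_k\big(v-\lambda w(\xi)\big),\ \lambda-\gamma_kg(\xi),\ p+\frac{\gamma_k}{\Gamma_k}(\xi-p)\Big).
\]
For other $y$, set $G_k(y,v)=G_k(\Pi_{\mathcal Y}y,v)$. Each $G_k$ is public and globally Lipschitz.

\begin{lemma}\label{le:iter}
There is a public decreasing sequence $\delta_k\to0$ such that the following hold for every admissible profile.
\begin{enumerate}[label=\emph{(R\arabic*)}]
\item Problem \eqref{eq:edp} has a unique solution $P^*$, and $C(P)-C(P^*)\ge\frac m2\|P-P^*\|_2^2$ for every balanced $P$.
\item If $y^k=(\xi^k,\lambda^k,p^k)\in\mathcal Y$ and $\|y^{k+1}-G_k(y^k,\nabla C(\xi^k))\|_2\le2^{-k}$ for all $k\ge1$, then $|p^{k+1}-P^*|\le\delta_k$.
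\end{enumerate}
\end{lemma}
The proof is in the Appendix.

\begin{lemma}[Pulse]\label{le:pulse}
Let $\Omega(R)<\infty$. There is a public $r_0\in(0,R]$ with the following property for $0<r\le r_0$. The stages \eqref{eq:raise} and \eqref{eq:lower} have modulus $3\kappa\omega$ and are bounded by $\kappa\omega(r)$. Started from $P=P^0$ with $|V|\le r$, they have a unique solution, which is balanced throughout. After \eqref{eq:raise} we have $P_i-P_i^0=V$, and after \eqref{eq:lower} we have $P=P^0$.
\end{lemma}
\begin{proof}
Let $L$ be a Lipschitz constant for all the ratios $w_i/w_j$. Choose $r_0$ with $2\kappa r_0\le\eta$ and $Lr_0\le\kappa$.

The sender's laws have modulus $2\omega$ by Lemma~\ref{le:flow}. At two states a distance $\rho$ apart, the values of the law of $j$ differ by at most
\[
2\kappa\omega(\rho)+\omega(r)\min\{L\rho,\kappa\}\le3\kappa\omega(\rho),
\]
by \eqref{eq:conc}. The bound $\kappa\omega(r)$ is clear.

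Put $y=P_i-P_i^0$. In \eqref{eq:raise}, $V$ is constant, and integration gives $y(\theta)=\Phi_{\Omega(r)-\theta}(V)$. Thus $y$ moves monotonically from $0$ to $V$ and satisfies $y'=\omega_r(y)$. In \eqref{eq:lower}, Lemma~\ref{le:flow} gives $y(\theta)=\Phi_\theta(V)$, which returns to zero. Once $y$ is known, the equation for $P_j$ is Lipschitz in $P_j$, so the solution is unique.

In both stages $P_j'=-(w_i/w_j)y'$. Hence $|P-P^0|\le2\kappa r\le\eta$, so $P\in X$. It follows that $g(P)'=w_iP_i'+w_jP_j'=0$. At the end, only $P_j$ could differ from its initial value. It does not, because $g$ is strictly increasing in $P_j$.
\end{proof}

The next lemma performs a computation with an arbitrarily large Lipschitz constant, in a time that depends only on the size of the resulting change. Each generator has a scratch register $u$.

\begin{lemma}[Amplification and assignment]\label{le:assign}
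Let $r>0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For $0<\rho_0<r$, there is a stage of length $\int_{\rho_0}^rd\rho/\omega(\rho)$ that multiplies every $u$ with $|u|\le\rho_0$ by $r/\rho_0$.
\item Let $\Omega(r)<\infty$, and let $A$ be a block of registers other than $u$. Let $H$ be a function of $P$ and of the generator's registers other than $u$, with a public Lipschitz constant. Suppose that initially $u=0$ and $|H-A|\le r$. Then three stages, each of public length at most $\Omega(r)$, replace $A$ by the initial value of $H$ and return $u$ to zero.
\end{enumerate}
All these stages have modulus $2\omega$, are bounded by $\omega(r)$, and have unique forward solutions.
\end{lemma}
\begin{proof}
(a) Let $\rho(\theta)$ solve $\rho'=\omega(\rho)$ with $\rho(0)=\rho_0$, and use
\[
u'=\frac{\omega(\rho(\theta))}{\rho(\theta)}\,\sat_{\rho(\theta)}(u).
\]
This law is Lipschitz in $u$, and it has modulus $2\omega$ by \eqref{eq:conc}. Its solution is $u(0)\rho(\theta)/\rho_0$, and $\rho$ reaches $r$ at the end of the stage.

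(b) Put $h=\sat_r(H-A)$. First run $u'=\alpha h/\Omega(r)$ for length $\Omega(r)$. Here $\alpha\in(0,1)$ is a public constant, small enough for this law to have modulus $\omega$. The law is bounded by $r/\Omega(r)\le\omega(r)$. Since $h$ is constant during the stage, it ends with $u=\alpha h$.

Next apply (a) with $\rho_0=\alpha r$, which gives $u=h$. Finally run $u'=-\omega_r(u)$, $A'=\omega_r(u)$ for length $\Omega(r)$. The sum $A+u$ is conserved, and $u$ reaches zero by Lemma~\ref{le:flow}.
\end{proof}

We call the operation in (b) the \emph{assignment $A\leftarrow H$ with radius $r$}. To move between balanced points, we use the field
\[
M(P,d)=\beta d_+-(1-\beta)d_-,\qquad\beta=\frac{w(P)^Td_-}{w(P)^T(d_++d_-)},\qquad M(P,0)=0 .
\]

\begin{lemma}[Balanced motion]\label{le:move}
For $|d|\le R$, the field $M$ is bounded by $R$ and is Lipschitz with a constant depending only on the network data. Let $P(0)$ be balanced and let $p\in X$.
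\begin{enumerate}[label=\emph{(\alph*)}]
\item If $p$ is balanced and $d=p-P(0)$, the solution of $P'=M(P,d)$ is balanced for $0\le\theta\le2$, and $P(2)=p$.
\item The solution of $P'=M(P,\sat_R(p-P))$ is balanced for all $\theta\ge0$. Each $P_i(\theta)$ is a convex combination of $P_i(0)$ and $p_i$, with weight at least $e^{-\theta}$ on $P_i(0)$. At least one of the two vectors $(p-P(\theta))_\pm$ has norm at most $Re^{-\theta/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $0\le\beta\le1$, we have $|M|\le|d|$. Replacing $d\ne0$ by $\tilde d\ne0$ changes $\beta$ by at most $2\kappa\|d-\tilde d\|_1/\|d\|_1$. It therefore changes $M$ by at most $(2\kappa N+1)|d-\tilde d|$. Replacing $P$ by $\tilde P$ changes $\beta$ by at most $2|w(P)-w(\tilde P)|/w_-$. This proves the Lipschitz claim. Moreover $w^TM=0$, so $g$ is conserved while $P\in X$.

Along a solution, put $\phi_+=\int_0^\theta\beta$ and $\phi_-=\int_0^\theta(1-\beta)$. These are nondecreasing, and $\phi_++\phi_-=\theta$. We may assume $d=p-P(0)\ne0$.

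(a) Both $d_+$ and $d_-$ are nonzero, because $g$ is strictly increasing in each coordinate. We have $P=P(0)+\phi_+d_+-\phi_-d_-$, which lies in $X$ until one of $\phi_\pm$ reaches $1$. Suppose $\phi_+$ does so first. At that instant $P=p+(1-\phi_-)d_-$ and $g(P)=g(p)$, which forces $\phi_-=1$. Hence $\theta=2$ and $P=p$. The other case is symmetric.

(b) The solution is $p-P=e^{-\phi_+}d_+-e^{-\phi_-}d_-$, and all the claims follow.
\end{proof}

We first prove the lower bound. It allows the other $N-1$ generators to share all their information.

\begin{thm}[Lower bound]\label{th:lower}
There are $c_1,\varepsilon_0>0$, depending only on the network data and $\sigma$, with the following property. Suppose that generator $s$ is unheard, and that an $\omega$-regular algorithm is $\varepsilon$-balanced on a class of admissible profiles that contains the quadratic ones.
\begin{enumerate}[label=\emph{(\alph*)}]
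\item If $\varepsilon=0$ and $\Omega(R)=\infty$, then $P(\cdot)$ does not depend on $C_s$, and the algorithm does not converge.
\item If $0\le\varepsilon\le\varepsilon_0$ and the algorithm settles by time $T$, then
\[
T\ge c_1\int_\varepsilon^R\frac{dr}{\omega(r)} .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $x$ and $\tilde x$ be solutions for two profiles that differ only at $s$. Put $\chi(t)=\max_{j\ne s}|x_j(t)-\tilde x_j(t)|$. The mean value theorem for $g$ gives
\[
w_-|P_s-\tilde P_s|\le2\varepsilon+(N-1)w_+\chi .
\]
Thus both $\chi$ and $|P-\tilde P|$ are at most $\psi:=2\varepsilon/w_-+N\kappa\chi$.

For $j\ne s$, the law $F_j$ is the same under both profiles and does not involve $z_s$. Hence $\chi(t)\le\int_0^t\omega(\psi)$. By Lemma~\ref{le:bihari},
\begin{equation}\label{eq:sep}
\int_{2\varepsilon/w_-}^{|P(t)-\tilde P(t)|}\frac{dr}{\omega(r)}\le N\kappa t\qquad\text{whenever }|P(t)-\tilde P(t)|>2\varepsilon/w_- .
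\end{equation}

We now exhibit two such profiles with different optima. Fix a balanced interior point $P^\circ$, chosen from the network data alone. Let $\lambda^\circ=\sigma R/w_-$ and
\[
\nabla C_i(P_i)=\lambda^\circ w_i(P^\circ)+\sigma(P_i-P_i^\circ).
\]
Obtain $\tilde C$ by adding $\sigma R$ to $\nabla C_s$. All these derivatives lie in $[0,(\kappa+2)\sigma R]$, so both profiles are admissible.

Since $\lambda^\circ\le\Lambda$, the function $C-\lambda^\circ g$ is convex. Its gradient vanishes at $P^\circ$, so $P^\circ$ is optimal for $C$. It is not optimal for $\tilde C$, because $\nabla\tilde C(P^\circ)$ is not parallel to $w(P^\circ)$. Let $\Delta\in(0,R]$ be the distance between the two optima, minimized over $s$.

In case (a), \eqref{eq:sep} forces $P(t)=\tilde P(t)$ for all $t$. One trajectory cannot converge to both optima.

For (b), take $\varepsilon_0=\min\{w_-\Delta/4,R/2\}$. Then \eqref{eq:sep} gives
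\[
N\kappa T\ge J:=\int_{2\varepsilon/w_-}^\Delta\frac{dr}{\omega(r)}\ge\frac{\Delta}{2\omega(R)} .
\]
Since $1/\omega(r)\le R/(r\omega(R))$ for $0<r\le R$,
\[
\int_\varepsilon^R\frac{dr}{\omega(r)}\le J+\frac{R}{\omega(R)}\Big(\Big|\ln\frac2{w_-}\Big|+\ln\frac R\Delta\Big).
\]
Substituting $R/\omega(R)\le2RJ/\Delta$ completes the proof.
\end{proof}

\begin{remark}
The algorithm of \cite{tripathi} steers the net injections $q_i=P_i-P_{Li}(P)$ instead of the outputs. Here $P_{Li}=P_i(\mathcal BP)_i+\mathcal B_{i0}P_i+\mathcal B_{00_i}$ and $\sum_iP_{Li}=P_L$. Theorem~\ref{th:lower} remains true when \eqref{eq:alg} prescribes $\dot q_i$ in place of $\dot P_i$, provided the loss coefficients are nonnegative.

Indeed, the Jacobian of $(P_{L1},\dots,P_{LN})$ is then nonnegative on $X$, with column sums $1-w_j$. Hence $\|q-\tilde q\|_1\ge w_-\|P-\tilde P\|_1$. Define $\chi$ using $x_j=(q_j,z_j)$. Since $\sum_iq_i=D+g(P)$, we obtain $|P-\tilde P|\le(2\varepsilon+2N\chi)/w_-$. The proof continues with $2N/w_-$ in place of $N\kappa$.

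The theorem does not cover a slack unit that solves the whole balance equation instantaneously, or one that uses a discontinuous law.
\end{remark}

The main result is that the obstruction disappears as soon as Osgood's condition fails.

\begin{thm}[No local layer]\label{th:main}
Let $\Omega(R)<\infty$ and let the local layer be empty. There is an $\omega$-regular algorithm, with $6N+3$ registers per generator, that has a unique solution for every admissible profile, is exactly balanced, and settles by time
\[
T=c_2\int_0^R\frac{dr}{\omega(r)} .
\]
The constant $c_2$ depends only on the network data. In particular, it does not depend on $\omega$, $P^0$, $\sigma$, $\bar\sigma$ or $\Lambda$.
\end{thm}
\begin{proof}
Running the iteration of Lemma~\ref{le:iter} at its natural scale could take infinite time. We run it at rapidly shrinking scales, and only occasionally copy its output at full scale.

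\emph{Parameters.} Let $b$ be an upper bound for $\Lambda w_-$ and for $|y|$ on $\mathcal Y$. Choose $r_0\ge r_1\ge r_2\ge\dots>0$ and define $a_k$ so that
\[
\Omega(r_k)\le\frac{2^{-k}\Omega(R)}{8N},\qquad a_k=\frac{r_{k+1}}{2b}\qquad(k\ge1).
\]
For $n\ge1$, define $R_n$ by $\Omega(R_n)=2^{1-n}\Omega(R)$. Choose integers $1\le k_1<k_2<\cdots$ with $2\delta_{k_n}\le R_{n+1}$. All these numbers are public.

\emph{Algorithm.} Each generator has registers $V\in\mathbb R$, $Y,Q\in\mathbb R^N$ and $Z,u\in\mathbb R^{2N+1}$. Round $k=1,2,\dots$ has four steps. The pulses and assignments in the first three use radius $r_k$.
\begin{enumerate}[label=(S\arabic*)]
\item Each generator $i$ assigns $V\leftarrow a_k\nabla C_i(\xi_i)$, where $\xi$ is the first block of $\Pi_{\mathcal Y}(Z/a_k)$.
\item For $i=1,\dots,N$ in turn, fix some $j\ne i$ and run \eqref{eq:raise}. Then every generator assigns $Y_i\leftarrow P_i-P_i^0$. Then run \eqref{eq:lower}.
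\item Every generator assigns $Z\leftarrow a_{k+1}G_k(Z/a_k,Y/a_k)$.
\item If $k=k_n$, every generator assigns $Q\leftarrow p-P^0$ with radius $R_n$, where $p$ is the last block of $\Pi_{\mathcal Y}(Z/a_{k+1})$.
\end{enumerate}
Each generator uses only the clock, the powers, its own registers and its own cost.

\emph{Correctness of the rounds.} Let $y^1=\Pi_{\mathcal Y}(0)$ and $y^{k+1}=G_k(y^k,\nabla C(\xi^k))$. We claim that round $k$ starts with $P=P^0$ and, at every generator,
\[
u=0,\qquad\Pi_{\mathcal Y}(Z/a_k)=y^k,\qquad|V|,|Y|,|Z|\le r_k/2 .
\]
This is true for $k=1$. Assume it for $k$. The values assigned in (S1)--(S3) have norm at most $a_kb=r_{k+1}/2\le r_k/2$. So each assignment changes its register by at most $r_k$, and Lemmas~\ref{le:pulse} and~\ref{le:assign} apply.

After (S2), $P=P^0$ and every generator holds $Y=a_k\nabla C(\xi^k)$. After (S3), it holds $Z=a_{k+1}y^{k+1}$. The first assignment to $Q$ changes it by at most $R=R_1$. For $n\ge2$, (R2) shows that the $n$th changes it by at most $2\delta_{k_{n-1}}\le R_n$. Thus (S4) is also executed exactly, and the claim follows. The solution is unique and balanced throughout all the rounds.

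\emph{Duration.} Steps (S1)--(S3) have total length at most $(5N+6)\Omega(r_k)\le2^{-k}\Omega(R)$. All the steps (S4) together have length at most $3\sum_n\Omega(R_n)=6\Omega(R)$. By \eqref{eq:clock}, the rounds accumulate at a public time $t_\infty\le14\Omega(R)$.

The laws are bounded by $\kappa\omega(r_k)$ in (S1)--(S3) and by $\omega(R_n)$ in (S4). They therefore tend to zero uniformly in $x$ as $t\uparrow t_\infty$, and setting $F(t_\infty,\cdot)=0$ keeps $F$ continuous. The solution extends uniquely to $t_\infty$. At that time $P=P^0$, and by (R2) every generator holds $Q=P^*-P^0$.

\emph{Final stage.} From $t_\infty$, each generator uses its own copy of $Q$ to run
\begin{equation}\label{eq:final}
P_i'=\frac{\omega(R)}R\,M_i(P,\sat_RQ)
\end{equation}
for length $2R/\omega(R)\le2\Omega(R)$. Afterwards $F=0$. By Lemma~\ref{le:move}(a), the unique solution is balanced and ends at $P^*$.

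By \eqref{eq:conc} and Lemma~\ref{le:move}, the law \eqref{eq:final} has modulus $K\omega$ for some $K\ge3\kappa$ depending only on the network data. The whole algorithm is thus $K\omega$-regular and settles by time $18\Omega(R)$. Slowing it down by the factor $K$ gives the theorem with $c_2=18K$.
\end{proof}

For Osgood moduli, Theorem~\ref{th:lower} requires every generator to have a listener. No further connectivity is needed.

\begin{thm}[One listener each]\label{th:listen}
Let $\omega$ be any modulus, and suppose that every generator has a listener. There is an $\omega$-regular algorithm that has a unique solution for every admissible profile, is exactly balanced, and converges. On the local layer, each generator sends one scalar signal to one listener.
\end{thm}
\begin{proof}
We use only bounded Lipschitz stages with public constants. Each can be slowed down until it has modulus $\omega$.

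If $H$ does not depend on $A$, the law $A'=\sat_1(H-A)$ brings $A$ as close to $H$ as desired. The length needed is public, because the registers have public bounds after any finite number of stages. We call this an approximate assignment. All generators perform the same register operations, so their registers remain identical.

Round $k$ starts at a balanced point whose distance from the boundary of $X$ is at least $\eta_k$, where $\eta_1=\eta$ and $\eta_{k+1}=e^{-k}\eta_k$. Write $y^k=(\xi^k,\lambda^k,p^k)$ for the value of $\Pi_{\mathcal Y}(Z)$ at that time. Choose $a_k>0$ with $2\kappa a_k\Lambda w_-\le\min\{\eta_k,1/k\}$. The round has four steps.
\begin{enumerate}[label=(L\arabic*)]
\item Approximately assign $Y\leftarrow0$.
\item For each $i$ in turn, with listener $j$, run four stages of length one. The first is $Y_i'=-(\Pi_XP)_i$. The second is
\[
P_i'=a_k\nabla C_i(\xi^k_i),\qquad P_j'=-\frac{w_i(P)}{w_j(P)}\,a_k\nabla C_i(\xi^k_i).
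\]
The third is $Y_i'=(\Pi_XP)_i$. The fourth is the second with both signs reversed.
\item Approximately assign $u\leftarrow G_k(Z,Y/a_k)$, and then $Z\leftarrow u$.
\item Run the law of Lemma~\ref{le:move}(b) for length $k$, with $p=p^{k+1}$ read from $\Pi_{\mathcal Y}(Z)$.
\end{enumerate}
In (L2), $P$ moves by at most $\min\{\eta_k,1/k\}$, remains balanced, and returns to its starting point. The step adds exactly $a_k\nabla C(\xi^k)$ to $Y$. Choose the tolerances in (L1) and (L3) so that the hypothesis of (R2) holds. Then $p^k\to P^*$. Step (L4) preserves balance and leaves a margin of at least $\eta_{k+1}$.

Let $d^k$ be the value of $p^{k+1}-P$ at the end of round $k$. By Lemma~\ref{le:move}(b), $\min\{|d^k_+|,|d^k_-|\}\to0$. By the mean value theorem, $g(p^{k+1})=\bar w^T(d^k_+-d^k_-)$ for a vector $\bar w$ with entries in $[w_-,w_+]$. Since $g(p^{k+1})\to0$, both parts of $d^k$ tend to zero. So the outputs at the ends of the rounds converge to $P^*$.

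During round $k$, $P$ is either within $1/k$ of its starting point, or coordinatewise between that point and $p^{k+1}$. Hence $P(t)\to P^*$.
\end{proof}

The dependence on $\varepsilon$ in Theorem~\ref{th:lower} is also sharp.

\begin{thm}[Tolerated imbalance]\label{th:eps}
Let $\omega$ be any modulus, let $0<\varepsilon\le\eta$, and let the local layer be empty. On the admissible quadratic profiles, there is an $\omega$-regular, $\varepsilon$-balanced algorithm that settles by time $c_3\int_\varepsilon^Rdr/\omega(r)$. The constant $c_3$ depends only on the network data, $\sigma$ and $\Lambda$.
\end{thm}
\begin{proof}
Up to additive constants, a quadratic profile is determined by $v=(v^1,v^2)\in[0,1]^{2N}$, where
\[
v_i^1=\frac{\nabla C_i(\underline P_i)}{\Lambda w_-},\qquad v_i^2=\frac{\nabla C_i(\overline P_i)}{\Lambda w_-}.
\]
Apply (R1) to two profiles, each at the optimum of the other, and add the inequalities. This gives
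\[
m\|P^*-\tilde P^*\|_2\le\max_X\|\nabla C-\nabla\tilde C\|_2\le\sqrt N\Lambda w_-|v-\tilde v| .
\]
Extend the map $v\mapsto P^*-P^0$ coordinatewise to a map $E$ on $\mathbb R^{2N}$ with the same Lipschitz bound \cite{mcshane}.

Put $\rho=\varepsilon/(1+Nw_+)$, and give each generator registers $Y=(Y^1,Y^2)\in\mathbb R^{2N}$. For $n=1,2$, run the following three stages in order, each for length $\rho/\omega(\rho)$:
\[
P'=\omega(\rho)v^n;\qquad(Y^n)'=\frac{\omega(\rho)}\rho\sat_\rho(P-P^0);\qquad P'=-\omega(\rho)v^n .
\]
Throughout, $|P-P^0|\le\rho$, so $P\in X$ and $|g(P)|\le\varepsilon$. At the end, $P=P^0$ and every generator holds $Y=\rho v$. Lemma~\ref{le:assign}(a) turns this into $Y=Rv$. Then \eqref{eq:final}, with $E(Y/R)$ in place of $Q$, reaches $P^*$ along a balanced path.

All these stages are Lipschitz. By \eqref{eq:conc} they have modulus $K\omega$, with $K$ depending only on the network data, $\sigma$ and $\Lambda$. Since $r/\omega(r)$ is nondecreasing, their total length is at most
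\[
\int_\varepsilon^R\frac{dr}{\omega(r)}+\big(8+\ln(1+Nw_+)\big)\frac R{\omega(R)} .
\]
Finally, $\varepsilon\le\eta\le R/2$ gives $R/\omega(R)\le2\int_\varepsilon^Rdr/\omega(r)$. Apply \eqref{eq:clock} and slow down by the factor $K$.
\end{proof}

An algorithm for the empty local layer can be run on any local layer. The four theorems therefore combine as follows.

\begin{cor}\label{co:all}
Under Assumptions~\ref{as:net} and~\ref{as:cost}, an $\omega$-regular, exactly balanced algorithm that converges on all admissible profiles exists if and only if every generator has a listener or $\Omega(R)<\infty$.

If some generator is unheard, the infimum of the settling times of $\omega$-regular, $\varepsilon$-balanced algorithms lies between two positive constant multiples of $\int_\varepsilon^Rdr/\omega(r)$. This holds on all admissible profiles for $\varepsilon=0$, and on the quadratic ones for $0\le\varepsilon\le\min\{\varepsilon_0,\eta\}$. The constants do not depend on $\omega$, $\varepsilon$, $P^0$ or the local layer.
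\end{cor}

A pulse is balanced because the sender's output and register are in the correct relation. Some reliance on the register contents is unavoidable.

\begin{prop}\label{pr:init}
Let generator $s$ be unheard, and let $\omega$ be any modulus. Consider an $\omega$-regular algorithm that is exactly balanced on the admissible quadratic profiles. Suppose that, for these profiles, its laws satisfy $w(P)^T\dot P=0$ at every time, every balanced $P$ and every value of the registers. Then it does not converge on this class.
\end{prop}
\begin{proof}
Take the profiles $C$ and $\tilde C$ from the proof of Theorem~\ref{th:lower}, and a solution $x(t)$ for $C$. Keep $P(t)$ and all $z_j(t)$ with $j\ne s$. With these as inputs, solve the register equation of $s$ under $\tilde C$. A global solution exists by Peano's theorem and linear growth.

The equations of the generators $j\ne s$ still hold. By hypothesis, the law of $s$ prescribes the ramp rate $-\sum_{j\ne s}w_j\dot P_j/w_s$, which equals $\dot P_s(t)$. We have thus found a solution for $\tilde C$ with the same powers. It cannot converge to both optima.
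\end{proof}

\section{Illustrative Example}\label{sec:ex}
Take the four-generator system of \cite[Sec.~IV]{tripathi}, with $D=600$~MW and $\sigma=0.164$, on the box $X=[100,200]^4$. The row sums of $\mathcal B$ are $(0.2288,\,0.3389,\,0.3994,\,0.4647)\times10^{-3}$. This gives $w_-\approx0.813$, $w_+\approx0.952$ and $\kappa<1.18$. The function $g$ changes sign along the diagonal of $X$, so Assumption~\ref{as:net} holds.

Let $\bar\sigma=0.21$ and $\Lambda=65$. Then $\Lambda w_->52.8$, whereas $(\kappa+2)\sigma R<52.2$ and $0\le\nabla C_i\le44.55$. Also $|b_1|\le0.4647\times10^{-3}$, so $m>0.1$. Hence Assumption~\ref{as:cost} holds and the costs are admissible.

\begin{itemize}
\item For $\omega(r)=2\sqrt r$ and $0\le V\le r$, the raising stage of generator $1$ becomes
\[
P_1(\theta)=P_1^0+\big(\theta-\sqrt r+\sqrt V\big)_+^2,\qquad P_2'=-2\,\frac{w_1(P)}{w_2(P)}\,\sig^{1/2}(P_1-P_1^0).
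\]
The message determines the instant at which $P_1$ starts to move. Generator $2$ does not know this instant in advance, yet it cancels the movement exactly, including the change in the losses.

\item At an interior optimum, the ratios $\nabla C_i/w_i$ are equal. At the dispatch $(161.4,\,171.3,\,170.4,\,138.1)$~MW reported in \cite{tripathi}, the first is about $34.1$ and the fourth is about $37.1$. That dispatch is therefore not the exact optimum, which is the point reached in Theorem~\ref{th:main}.

\item Table~\ref{tab} evaluates Corollary~\ref{co:all} for four moduli. The factor $1/(k(1-\mu))$ in its last row also occurs in the settling-time estimate of \cite{tripathi}. Without a local layer, this factor is both attainable and necessary.
\end{itemize}

\begin{table}[h]
\centering
\caption{Order of the best settling time with an empty local layer. The moduli are given on $(0,R]$ and are constant beyond $R$.}\label{tab}
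\begin{tabular}{|l|c|l|}
\hline
$\omega(r)$ & Exact balance & Settling time\\ \hline\hline
$kr$ & impossible & $k^{-1}\ln(R/\varepsilon)$ \ (quadratic costs, small $\varepsilon>0$)\\ \hline
$kr\ln(eR/r)$ & impossible & $k^{-1}\ln\ln(eR/\varepsilon)$ \ (quadratic costs, small $\varepsilon>0$)\\ \hline
$kr\ln^2(e^2R/r)$ & possible & $k^{-1}$ \ ($\varepsilon=0$)\\ \hline
$kr^\mu$, $0<\mu<1$ & possible & $R^{1-\mu}/(k(1-\mu))$ \ ($\varepsilon=0$)\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
For clocked laws with initialized memory, and under the stated assumptions, we have determined which local layers allow exactly balanced dispatch with Kron's losses. Osgood laws need one listener per generator. For every other modulus no local layer is needed, and without one the best settling time is given by the Osgood integral up to constants.

The constructions establish what is possible and are not proposed as practical controllers. They use exact, undelayed measurements of the powers, and Theorem~\ref{th:main} uses infinitely many pulses of shrinking size and duration. They also give no privacy, since incremental costs are displayed on the global layer. The best dependence of the constants on $N$ and the effect of measurement noise remain open.

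\appendix
\subsection{Proof of Lemma~\ref{le:iter}}
\begin{proof}
(R1) Let $\mathcal H(P,\lambda)=C(P)-\lambda g(P)$. For $\lambda\in[0,\Lambda]$, its Hessian in $P$ is $\nabla^2C+2\lambda\mathcal B$, whose eigenvalues are at least $m$. So it has a unique minimizer $P(\lambda)$ on $X$, which is continuous in $\lambda$.

Since $\nabla C_i\ge0$, we have $P(0)=\underline P$. Since $\nabla C_i\le\Lambda w_i$, we have $P(\Lambda)=\overline P$. Assumption~\ref{as:net} gives $g(\underline P)<0<g(\overline P)$. Hence $P^*=P(\lambda^*)$ is balanced for some $\lambda^*\in[0,\Lambda]$. By strong convexity,
\begin{equation}\label{eq:growth}
\mathcal H(P,\lambda^*)-C(P^*)\ge\tfrac m2\|P-P^*\|_2^2\qquad(P\in X).
\end{equation}
For balanced $P$, the left side equals $C(P)-C(P^*)$. This proves (R1).

(R2) Put $\zeta=(\xi,\lambda)$, $\zeta^*=(P^*,\lambda^*)$ and $S(\zeta)=(\nabla C(\xi)-\lambda w(\xi),\,g(\xi))$. Convexity of $\mathcal H(\cdot,\lambda)$ and \eqref{eq:growth} give
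\begin{align*}
S(\zeta)^T(\zeta-\zeta^*)&\ge\mathcal H(\xi,\lambda)-\mathcal H(P^*,\lambda)+(\lambda-\lambda^*)g(\xi)\\
&=\mathcal H(\xi,\lambda^*)-C(P^*)\ge\tfrac m2\|\xi-P^*\|_2^2 .
\end{align*}
The map $S$ and the diameter of $\mathcal Y$ have public bounds, and projections are nonexpansive. Hence, for a public constant $c$,
\[
\|\zeta^{k+1}-\zeta^*\|_2^2\le\|\zeta^k-\zeta^*\|_2^2-m\gamma_k\|\xi^k-P^*\|_2^2+c(\gamma_k^2+2^{-k}).
\]
Summing over $k$ bounds $\sum_k\gamma_k\|\xi^k-P^*\|_2^2$ by a public constant. With $\Gamma_0=0$, convexity of the squared norm gives
\[
\Gamma_k\|p^{k+1}-P^*\|_2^2\le\Gamma_{k-1}\|p^k-P^*\|_2^2+\gamma_k\|\xi^k-P^*\|_2^2+c\,\Gamma_k2^{-k}.
\]
Summing again yields $\Gamma_k\|p^{k+1}-P^*\|_2^2\le\tilde c$ for a public constant $\tilde c$. Since $\Gamma_k$ increases to infinity, we may take $\delta_k=(\tilde c/\Gamma_k)^{1/2}$.
\end{proof}

\end{document}
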